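# Reaching Fairness from Almost Every Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Making an existing allocation of $m$ indivisible goods among $n$ agents envy-free up to one good (EF1) can require reallocating most of the goods. We determine the cost for a typical allocation. For all $m\ge n\ge2$ and all monotone valuations, a uniformly random allocation can be made EF1 by reallocating $O(\min\{m,\sqrt{mn\log n}\})$ goods in expectation. This is tight up to an absolute constant, already for binary additive valuations. The proof is existential. We also give a randomized algorithm, fixed-parameter tractable in $n$, that uses value queries and repairs a uniformly random allocation with $O(n^2\sqrt{m\log n})$ reallocations with probability $0.99$.

## 1 Introduction

Envy-freeness up to one good is a central fairness notion for indivisible goods, and it can be achieved for all monotone valuations [17]. The standard algorithms start from unallocated goods. In practice, goods are often handed out before preferences are known, and fairness must then be reached by moving some of them.

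Recently, Bredereck et al. [5] studied how many goods must change owner to reach a fair allocation, following related models of Yuen et al. [22] and Chandramouleeswaran et al. [6]. They show that minimizing this number for EF1 is NP-hard for two agents and W[2]-hard in the budget for binary valuations. The number can also be large. Konev et al. [16] give a two-agent additive instance in which an arbitrarily small change of one value forces $\lfloor m/3\rfloor$ reallocations. They also show that $\lfloor m/2\rfloor$ always suffice for two additive agents.

In these constructions, the valuations and the initial allocation are designed together. In this paper, the valuations remain worst-case, but the initial allocation is drawn by lot. This is an option open to any planner who does not yet know the preferences.

Two earlier results are closest to this question. Suksompong [21] showed that, for two monotone agents, an $\Omega(1/\sqrt m)$ fraction of all allocations is EF1. Together with concentration of measure, this gives $O(\sqrt{m\log m})$ expected reallocations for $n=2$. Gowda et al. [12] showed that, for additive valuations, a suitable random allocation is envy-free up to $\tilde O(\sqrt{m/n})$ goods with high probability. However, the example in [16] shows that small envy does not imply a cheap repair.

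**Formal Model.** Let $\mathrm{opt}(\sigma)$ be the least number of goods whose owner must change to turn $\sigma$ into an EF1 allocation. This is the optimum of Good-Bounded EF1-Reformability [5]. We study the following quantity.

> **Typical Reallocation Distance**
>
> **Setting:** The valuations are fixed. Then $\sigma$ gives each good to an independent, uniformly random agent.
>
> **Question:** What is $R(n,m)$, the maximum of $\mathbb E[\mathrm{opt}(\sigma)]$ over all profiles of monotone valuations?

**Our Contribution.** We show that, for all $m\ge n\ge 2$,
$$R(n,m)=\Theta\big(\min\{m,\sqrt{mn\log n}\}\big),$$
with absolute constants [Thms 3.4 and 3.6]. Thus a vanishing fraction of the goods suffices exactly when $m/(n\log n)\to\infty$. The lower bound uses binary additive valuations, so arbitrary complements and substitutes cost only a constant factor more. Once $m/n$ exceeds an absolute constant, the lower bound holds for every lottery that ignores the valuations. The uniform lottery is then optimal up to a constant.

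For every fixed $n$, a repair of the optimal order $\sqrt m$ can be found for a uniformly random allocation in randomized polynomial time [Thm 4.1].

Bredereck et al. found that EF1 and envy-freeness up to any good (EFX) behave almost alike in worst-case complexity. Typical allocations separate them. For fixed $n$, reaching EF1 takes $O(\sqrt m)$ moves, whereas reaching EFX can take $\Omega(m)$ [Obs 2.3]. Table 1 gives an overview.

| Fairness | Initial allocation | Lower bound | Upper bound |
|---|---|---|---|
| EF1 | uniformly random | $\Omega(\min\{m,\sqrt{mn\log n}\})$ [Thm 3.6] | $O(\min\{m,\sqrt{mn\log n}\})$ [Thm 3.4] |
| EF1 | any fixed one | $(1-1/n)m-n+1$ [Obs 2.4] | $(1-1/n)m+O(\sqrt{mn\log n})$ [Cor 3.5] |
| EFX | uniformly random | $m/n-\sqrt m-1$ [Obs 2.3] | |

*Table 1: Expected number of reallocations under worst-case monotone valuations, for $m\ge n\ge2$.*

The upper bound has three parts.

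1. We define a family of modifications of $\sigma$, called twists. A twist may move almost all goods, yet with high probability no twist changes the distance to fairness by much. This is a chaining argument in the spirit of Schechtman [20].
2. For prime $n$, some twist is nearly EF1 after relabeling. This part adapts known topological methods: necklace splitting and its envy-free variants [1, 2, 15], Gale's averaging of demands [11], and the constraint method [4]. See [9, 23] for related work on almost envy-free allocations.
3. For other $n$, some bundles lie outside the symmetry. We control them using monotonicity and a theorem on stable committees [14].

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. All implicit constants in the proofs are absolute.

**Model.** The agents are $[n]$ with $n\ge2$, and the goods are $G=[m]$. Each valuation $v_i:2^G\to\mathbb R$ is *monotone*: $v_i(S)\le v_i(T)$ whenever $S\subseteq T$. It is *binary additive* if it is additive and every good has value $0$ or $1$.

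An allocation $\sigma=(\sigma_1,\dots,\sigma_n)$ is a partition of $G$. The *label* $\sigma(g)$ is the index of the bundle containing $g$. A partial allocation may leave goods unassigned. A *$q$-random subset* contains each element independently with probability $q$.

**Fairness.** A partial allocation $\pi$ is *EF1* if, for all $i,j$ with $\pi_j\neq\emptyset$, some $g\in\pi_j$ satisfies $v_i(\pi_i)\ge v_i(\pi_j\setminus\{g\})$. It is *EFX* if every $g\in\pi_j$ does.

In the upper bounds we assume that valuations are strictly monotone. This loses nothing: for small $\varepsilon>0$, EF1 under $v_i(S)+\varepsilon|S|$ implies EF1 under $v_i$. An algorithm can simulate this by comparing the pairs $(v_i(S),|S|)$ lexicographically.

**Reallocation Distance.** Let $d(\sigma,\pi)=|\{g:\sigma(g)\ne\pi(g)\}|$. A *relabeling* of $\sigma$ permutes its bundles. Let $\mathrm{opt}^*(\sigma)$ be the minimum of $\mathrm{opt}$ over all relabelings of $\sigma$. Both functions are 1-Lipschitz with respect to $d$.

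For a family $\mathcal H$ of sets, let $\mathrm{dist}(S,\mathcal H)=\min_{T\in\mathcal H}|S\triangle T|$. A *down-set* is closed under taking subsets, and an *up-set* under taking supersets. The distance to a down-set is attained by a subset of $S$ and is nondecreasing in $S$. The distance to an up-set is attained by a superset and is nonincreasing.

**Probabilistic Tools.** We use three standard facts.

- *McDiarmid's inequality* [19]. Suppose $F$ depends on $\ell$ independent variables, each of which can change it by at most $c$. Then $\Pr[F-\mathbb EF\ge t]\le e^{-2t^2/(\ell c^2)}$, and likewise for the lower tail.
- *Harris's inequality* [13]. For a $q$-random subset, the probability of an intersection of down-sets is at least the product of their probabilities. The same holds for up-sets.
- *Negative association* [8]. For uniformly random $\sigma$, a set $I$ of labels, and an up-set or down-set $\mathcal H$, we have $\Pr[\sigma_k\in\mathcal H\ \forall k\in I]\le\prod_{k\in I}\Pr[\sigma_k\in\mathcal H]$.

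The next lemma is Marton's coupling argument [18], stated for sparse sets.

**Lemma 2.1.** *Let $S$ be a $q$-random subset with $0<q<1$ and expected size at most $\lambda$. Suppose $\Pr[S\in\mathcal H]\ge e^{-K}$, and put $b=\sqrt{2\lambda K}+2K$. Then*
$$\mathbb E\,\mathrm{dist}(S,\mathcal H)\le b\qquad\text{and}\qquad\Pr[\mathrm{dist}(S,\mathcal H)>2b]<e^{-K}.$$

*Proof.* Let $T$ have the law of $S$ conditioned on $\mathcal H$. Reveal $T$ one element at a time, and let $a_g$ be the conditional probability that $g\in T$. Couple $S$ and $T$ so that they disagree on $g$ with conditional probability $|a_g-q|$. Put $M=\mathbb E|S\triangle T|=\mathbb E\sum_g|a_g-q|$.

The chain rule for relative entropy gives $\mathbb E\sum_g\mathrm{kl}(a_g,q)\le K$, where $\mathrm{kl}$ is the binary relative entropy. Taylor's theorem gives
$$\mathrm{kl}(a,q)\ge\frac{(a-q)^2}{2(q+|a-q|)}.$$
By Cauchy–Schwarz, $M^2\le2K(\lambda+M)$, and so $M\le b$.

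Let $\mathcal H'$ consist of the sets at distance more than $2b$ from $\mathcal H$. If $\Pr[S\in\mathcal H']\ge e^{-K}$, then $\mathrm{dist}(S,\mathcal H)+\mathrm{dist}(S,\mathcal H')$ has mean at most $2b$. But this sum always exceeds $2b$. ∎

It will be enough to find partial allocations, and only up to relabeling.

**Lemma 2.2.**

*(a) Suppose disjoint sets $T_1,\dots,T_n$ can be assigned bijectively to the agents so as to form an EF1 partial allocation. Then every $\sigma$ satisfies $\mathrm{opt}^*(\sigma)\le\sum_\ell|\sigma_\ell\setminus T_\ell|$.*

*(b) For uniformly random $\sigma$, we have $\mathbb E\,\mathrm{opt}\le2\,\mathbb E\,\mathrm{opt}^*+O(\sqrt{mn\log n})$.*

*Proof.* (a) Envy-cycle elimination [17] completes an EF1 partial allocation to an EF1 allocation. It only permutes bundles and adds goods to unenvied bundles. Hence, up to relabeling, every good in $\sigma_\ell\cap T_\ell$ keeps its label.

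(b) Let $x=2\,\mathbb E\,\mathrm{opt}^*$, so that $\Pr[\mathrm{opt}^*\le x]\ge1/2$. Each fixed relabeling of $\sigma$ is uniformly random. Hence $\Pr[\mathrm{opt}\le x]\ge1/(2\cdot n!)$, and McDiarmid's inequality gives $\mathbb E\,\mathrm{opt}\le x+\sqrt{(m/2)\ln(2\cdot n!)}$. ∎

**Further Tools.** We also use the following theorems.

- *Dold's theorem* [7]. For prime $p$, there is no continuous equivariant map from a $d$-connected $\mathbb Z_p$-space to a free $\mathbb Z_p$-complex of dimension at most $d$.
- *Stable committees* [14]. Let $n$ voters weakly rank a finite nonempty set of candidates, and let $L\ge1$ be an integer. There is a nonempty committee of at most $L$ candidates such that, for every candidate, at most $32n/L$ voters strictly prefer that candidate to all committee members.
- *Prime gaps* [3]. For large $x$, the interval $[x-x^{0.525},x]$ contains a prime. With Bertrand's postulate, this gives primes $p,p'$ with $n/2\le p\le n\le p'\le2n$ and $p'-p=O(n^{0.6})$.

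**Relation between fairness criteria.** Our upper bound has no analogue for EFX. We use an instance from [21].

**Observation 2.3.** *For some identical additive valuations, reaching EFX from a uniformly random allocation takes at least $m/n-\sqrt m-1$ reallocations in expectation.*

*Proof.* Let one good have value $m$ and all others value $1$. In an EFX allocation, the owner of the large good holds nothing else. So at least $\min_j|\sigma_j|-1$ goods move. The variances of the bundle sizes sum to at most $m$, which gives $\mathbb E\min_j|\sigma_j|\ge m/n-\sqrt m$. ∎

**Comparison to previous models.** Randomness is essential: no single initial allocation is close to EF1 for all valuations when $m$ is large.

**Observation 2.4.** *For every allocation $\sigma$, there are binary additive valuations with $\mathrm{opt}(\sigma)\ge(1-1/n)m-n+1$.*

*Proof.* Let agent $i$ value exactly the goods outside $\sigma_i$. An EF1 allocation $\pi$ satisfies
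$$|\pi_i|-|\pi_i\cap\sigma_i|\ge|\pi_j|-|\pi_j\cap\sigma_i|-1\qquad(i\ne j).$$
Suppose $x$ goods keep their owner. Summing over all ordered pairs gives $(n-1)x\le m-x+n(n-1)$. Hence $x\le m/n+n-1$. ∎

## 3 The Number of Reallocations

Throughout this section, let
$$s=m/n,\qquad\Delta=\sqrt{s\ln n},\qquad\rho=\Delta/\ln n.$$
Our target is $O(n\Delta)$ reallocations.

### 3.1 Twisting an allocation

Write $n=p+r$, where $p$ is the largest prime not exceeding $n$. We call the labels in $J=[r]$ *fixed*. The other $p$ labels are *rotating*, and we identify them with $\mathbb Z_p$. In Sections 3.1–3.3, $j$ denotes a fixed label and $k$ a rotating label.

A *twist* of $H\subseteq G$ is a map $z:H\to\mathbb Z_p$ that changes value at most $2p$ times along the order of the goods. The allocation $\sigma^z$ adds $z(g)$ to the label of $g$ if that label is rotating, and leaves fixed labels unchanged. For each $z$, this operation preserves the uniform distribution. The restriction of a twist to a subset is again a twist.

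A union bound over all twists would cost a factor $\sqrt{\log m}$ where we can afford only $\sqrt{\log n}$. The next lemma avoids this loss.

**Lemma 3.1.** *There is an absolute constant $\kappa\ge10$ with the following property. Let $\sigma$ label the goods of $H\subseteq G$ independently and uniformly, using either all labels or only the rotating ones.*

*(a) Let $F$ be 1-Lipschitz. With probability at least $1-n^{-10n}$, every twist $z$ satisfies $|F(\sigma^z)-\mathbb EF|\le\kappa n\Delta$.*

*(b) Let $\mathcal H$ be an up-set or a down-set with $\Pr[\mathrm{dist}(\sigma_k,\mathcal H)\le\rho]\le n^{-\kappa}$. With probability at least $1-n^{-10n}$, every twist $z$ has $\sigma^z_k\in\mathcal H$ for fewer than $p/10$ rotating labels $k$.*

*Proof.* We first replace arbitrary twists by coarse ones. For $h\ge0$, split $H$ into consecutive blocks of length $2^h$, the last possibly shorter. There are at most $N_h=\lceil m/2^h\rceil$ blocks. Let $z^{(h)}$ be constant on each block and agree with $z$ on the block's first good. Then:

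- $z^{(0)}=z$, and $z^{(h)}$ determines $z^{(h+1)}$;
- $z^{(h)}$ and $z^{(h+1)}$ differ on at most $2p\,2^h$ goods;
- $z^{(h)}$ is a twist, and there are at most $p(pN_h)^{2p}\le(nN_h)^{3n}$ possibilities for it.

Let $F$ be 1-Lipschitz, and let two fixed twists $z,z'$ differ on $\ell$ goods. Condition on the labels of all other goods. Then $\sigma^z$ and $\sigma^{z'}$ have the same law, so $F(\sigma^z)-F(\sigma^{z'})$ has mean zero. Each remaining label changes this difference by at most $2$. Therefore
$$\Pr\big[|F(\sigma^z)-F(\sigma^{z'})|\ge t\big]\le2e^{-t^2/(2\ell)}.$$

Apply this to all pairs $(z^{(h)},z^{(h+1)})$ with $t_h=10n\sqrt{2^h\ln(nN_h)}$. The probability of any failure at level $h$ is at most $2(nN_h)^{-22n}$.

Let $h^*$ be the least $h$ with $N_h\le n^a$, where $a$ is a large absolute integer. The failure probabilities for $h<h^*$ sum to at most $4n^{-22n}$. For these $h$, the numbers $m/2^h$ form a geometric sequence above $n^a$. So, for large enough $a$,
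$$\sum_{h<h^*}t_h=O\Big(n\sqrt{m\,n^{-a}\,a\ln n}\Big)\le\rho .$$
Write $\bar z=z^{(h^*)}$. There are at most $n^{3(a+1)n}$ such coarse twists. With probability at least $1-4n^{-22n}$,
$$|F(\sigma^z)-F(\sigma^{\bar z})|\le\rho\quad\text{for every twist }z.\tag{1}$$

Part (a) now follows from (1), McDiarmid's inequality, and a union bound over the coarse twists.

For (b), we may assume $\mathcal H\neq\emptyset$. Apply (1) to the $p$ functions $\mathrm{dist}(\sigma_k,\mathcal H)$. Then $\sigma_k^z\in\mathcal H$ implies $\mathrm{dist}(\sigma_k^{\bar z},\mathcal H)\le\rho$. The sets within distance $\rho$ of $\mathcal H$ again form an up-set or a down-set. By negative association, the probability that some coarse twist has at least $p/10$ rotating bundles of this kind is at most
$$n^{3(a+1)n}\cdot2^p\cdot n^{-\kappa p/10}.$$
Since $p\ge n/2$, this is at most $n^{-20n}$ for large $\kappa$. ∎

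### 3.2 Finding a fair twist

The following lemma is deterministic. It allows each rotating bundle to be trimmed by an arbitrary rule $\varphi$. When $n$ is prime, $\varphi$ will be the identity.

**Lemma 3.2.** *Let $\sigma$ be an allocation, and let $G_0$ be the union of its rotating bundles. Suppose we are given:*

- *pairwise disjoint, linearly ordered sets $A_j\subseteq G$ for $j\in J$;*
- *for each $S\subseteq G_0$, a subset $\varphi(S)\subseteq S$ disjoint from all $A_j$;*
- *a set $Q$ of $r+1$ agents with $v_i(\varphi(S))\le v_i(A_j)$ for all $i\in Q$, $j\in J$ and $S\subseteq G_0$.*

*Then there are a twist $z$ of $G$, sets $W_k\subseteq W_k^+\subseteq G_0$, and disjoint sets $T_1,\dots,T_n$ such that:*

1. *$W_k\subseteq\sigma^z_k$, $\ |W_k^+\setminus W_k|\le1$, and $\sum_k|\sigma_k^z\setminus W_k|\le2p$.*
2. *Each $T_j$ is an initial segment of $A_j$, and each $T_k$ contains $B_k:=\varphi(W_k)\cap\varphi(W_k^+)$.*
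3. *Some bijective assignment of $T_1,\dots,T_n$ to the agents is EF1, and under it every agent values her own set at least as much as every $B_k$.*

*Proof.* We define fractional bundles, find a point where all bundles are equally demanded, and round.

*Rotating bundles.* Let $E$ be the join of $2p-1$ copies of $\mathbb Z_p$. It is $(2p-3)$-connected. A point $e\in E$ cuts $[0,m]$ into $2p-1$ consecutive intervals and gives each interval of positive length a shift in $\mathbb Z_p$. The group acts by adding a constant to all shifts.

Identify good $g$ with $[g-1,g]$. For $g\in G_0$, let $\lambda_{k,g}$ be the length of the part of $g$ that has shift $k-\sigma(g)$. Put
$$w_{k,g}=\max\{0,2\lambda_{k,g}-1\}.$$
The vectors $w_k\in[0,1]^{G_0}$ depend continuously on $e$, are cyclically permuted by the action, and have disjoint supports. Only goods containing a cut in their interior can have fractional weight. Hence there are at most $2p-2$ fractional entries in total.

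We define continuous functions $u_i$ on $[0,1]^{G_0}$. At the vertex $S$, let $u_i=v_i(\varphi(S))$. For each edge from $S$ to $S'=S\cup\{g\}$, fix a walk from $\varphi(S)$ down to $\varphi(S)\cap\varphi(S')$ and then up to $\varphi(S')$, one good at a time. Space the sets of the walk evenly along the edge, and interpolate their $v_i$-values linearly. All agents use the same walk. Extend $u_i$ to the whole cube by Tietze's theorem, and put $u_{ik}=u_i(w_k)$.

*Fixed bundles.* For each $j$, take a variable $y_j\in[-1,|A_j|+1]$. At an integer $0\le y_j\le|A_j|$, let $u_{ij}$ be agent $i$'s value for the first $y_j$ goods of $A_j$. Interpolate linearly, using slope $1$ on the two outer unit intervals. Then $u_{ij}$ is strictly increasing in $y_j$.

*Demands.* For $\beta>0$ and each label $\ell$, let
$$P_{i\ell}=\frac{\exp(\beta u_{i\ell})}{\sum_{\ell'}\exp(\beta u_{i\ell'})},\qquad x_\ell=\sum_iP_{i\ell}.$$
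Call $y$ *clearing* for $e$ if, for all $j\in J$,
$$y_j<|A_j|+1\ \Rightarrow\ x_j\ge1,\qquad\qquad y_j>-1\ \Rightarrow\ x_j\le1.\tag{2}$$
A clearing vector exists by Brouwer's theorem, applied to the map that sends each $y_j$ to $y_j+1-x_j$, truncated to its interval.

It is also unique. Suppose $y,y'$ are clearing and $J'=\{j:y_j>y'_j\}$ is nonempty. Passing from $y'$ to $y$ strictly raises the values of the bundles in $J'$ and raises no other value. So $\sum_{j\in J'}x_j$ strictly increases. But (2) makes this sum at least $|J'|$ at $y'$ and at most $|J'|$ at $y$, a contradiction.

Condition (2) is closed, so the clearing vector $y(e)$ is continuous in $e$. By uniqueness, it is invariant under $\mathbb Z_p$.

*Equalizing the rotating bundles.* Let
$$\eta(w)=\sum_{g<g'}w_g(1-w_g)\,w_{g'}(1-w_{g'}).$$
This vanishes exactly when $w$ has at most one fractional entry. Evaluate $(x_k)_k$ and $(\eta(w_k))_k$ at $(e,y(e))$, and subtract from each vector its mean.

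The result is an equivariant map from $E$ to a vector space of dimension $2p-2$. Since $p$ is prime, $\mathbb Z_p$ acts freely on the unit sphere of this space. By Dold's theorem, the map has a zero. At that zero, all $x_k$ are equal and all $\eta(w_k)$ are equal. Some $w_k$ has at most one fractional entry, because there are fewer than $2p$ in total. Thus $\eta(w_k)=0$ for all $k$.

*The limit.* Let $\beta\to\infty$ along a sequence on which $e$, $y$ and $P$ converge. In the limit, (2) holds, all $x_k$ are equal, and each $w_k$ has at most one fractional entry. Moreover, $P_{i\ell}>0$ only if $\ell$ maximizes $u_{i\ell}$.

If $y_j<0$, then every agent strictly prefers any rotating bundle to bundle $j$. So $x_j=0$, contradicting (2). Hence $y_j\ge0$ and $x_j\le1$ for all $j$.

If $y_j>|A_j|$ for some $j$, then every agent in $Q$ strictly prefers bundle $j$ to all rotating bundles. Indeed, every set on a walk lies inside some $\varphi(S)$. The total demand for the $r$ fixed bundles is then at least $r+1$, a contradiction.

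Thus $0\le y_j\le|A_j|$ and $x_j=1$ for all $j$. It follows that all $x_k=1$, so $P$ is doubly stochastic. By Birkhoff's theorem, its support contains a perfect matching. This matching gives every agent $i$ a label that maximizes $u_{i\ell}$.

*Rounding.* Let $T_j$ consist of the first $\lceil y_j\rceil$ goods of $A_j$. Let $W_k$ be the set of goods of weight $1$ in $w_k$, and let $W_k^+$ be the support of $w_k$. If $w_k$ is a vertex, put $T_k=\varphi(W_k)$. Otherwise, $w_k$ lies at one set of its walk or between two consecutive sets. Let $T_k$ be that set, or the larger of the two.

These sets are disjoint and satisfy property 2. For all agents $i$ and labels $\ell$, we have $v_i(T_\ell)\ge u_{i\ell}$. If $T_\ell\ne\emptyset$, we also have $u_{i\ell}\ge v_i(T_\ell\setminus\{g\})$ for some $g\in T_\ell$. Finally, $u_{ik}\ge v_i(B_k)$. So the matching satisfies property 3.

Let $z(g)$ be the shift immediately to the right of $g-1$. Then $z$ is a twist and $W_k\subseteq\sigma_k^z$. Every good of $\sigma^z_k\setminus W_k$ contains a cut in its interior. This gives property 1. ∎

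**Corollary 3.3.** *If $n$ is prime, then $R(n,m)=O(n+\sqrt{mn\log n})$ for every $m\ge1$.*

*Proof.* Here $r=0$. Apply Lemma 3.2 with $\varphi(S)=S$. By Lemma 2.2(a), every $\sigma$ has a twist with $\mathrm{opt}^*(\sigma^z)\le2n$. Lemma 3.1(a) then gives $\mathbb E\,\mathrm{opt}^*\le2n+\kappa n\Delta$. Now apply Lemma 2.2(b). ∎

### 3.3 General monotone valuations

We now handle every number of agents.

**Theorem 3.4.** *For all $m\ge n\ge2$ and all monotone valuations, a uniformly random allocation satisfies*
$$\mathbb E\,\mathrm{opt}(\sigma)=O\big(\min\{m,\sqrt{mn\log n}\}\big).$$
*A bound of the same order holds for all but an $n^{-2n}$ fraction of the allocations.*

*Proof.* Clearly $\mathrm{opt}\le m$, and the second claim follows from the first by McDiarmid's inequality. By Lemma 2.2(b), it suffices to prove $\mathbb E\,\mathrm{opt}^*=O(n\Delta)$.

**Few goods.** Suppose $s\le n^{0.7}$. Take a prime $p'\in[n,2n]$ with $p'-n=O(n^{0.6})$, and add $p'-n$ dummy agents with arbitrary monotone valuations. Let $\sigma'$ be a uniformly random allocation to the $p'$ agents. Obtain a uniformly random $\sigma$ by passing each good held by a dummy agent to an independent random real agent.

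Repair $\sigma'$ optimally and drop the dummy agents. This leaves an EF1 partial allocation. By Lemma 2.2(a) and Corollary 3.3,
$$\mathbb E\,\mathrm{opt}^*(\sigma)\le\frac{m(p'-n)}{p'}+O(n\Delta)=O(sn^{0.6}+n\Delta)=O(n\Delta).$$

**Many goods.** Suppose now that $s>n^{0.7}$. By Corollary 3.3, we may assume $r\ge1$. We will use
$$r=O(n^{0.6}),\qquad r\ln n=O(s),\qquad\rho\ge1,\qquad\ln n=O(\rho).$$
We construct the input to Lemma 3.2 in three steps and then bound the cost.

*Step 1: Enlarging the fixed bundles.* Let $Q$ be any set of $r+1$ agents, and put $\delta=n^{-\kappa-10}$. We define $A_1,\dots,A_r$ in order, so that $A_j$ depends only on $\sigma_1,\dots,\sigma_j$. Ties are always broken by a fixed rule.

Let $G_j=G\setminus(A_1\cup\dots\cup A_{j-1})$. The construction will ensure that $G_j$ avoids $\sigma_1,\dots,\sigma_{j-1}$. Given these bundles, every other bundle meets $G_j$ in a $\frac1{n-j+1}$-random subset $S$ of $G_j$, of expected size at most $2s$.

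For $i\in Q$, let $\theta_{ij}$ be the largest number with $\Pr[v_i(S)\ge\theta_{ij}]\ge\delta$. Then $\Pr[v_i(S)>\theta_{ij}]<\delta$. By Harris's inequality, the up-set
$$\{S\subseteq G_j:\ v_i(S)\ge\theta_{ij}\text{ for all }i\in Q\}$$
has probability at least $\delta^{r+1}$. Let $A_j$ be a smallest superset of $\sigma_j\cap G_j$ in this up-set. By Lemma 2.1, the expected number of added goods is $O(\sqrt r\,\Delta)$.

Let $Y=\bigcup_j(A_j\setminus\sigma_j)$ be the set of all added goods. Then
$$\mathbb E|Y|=O(r^{3/2}\Delta)=O(n^{0.9}\Delta)=O(p\rho).$$
So there is an absolute constant $\kappa_1$ such that, with probability at least $0.99$,
$$|Y|\le\kappa_1p\rho.\tag{3}$$

*Step 2: Trimming the rotating bundles.* Let $G_0$ be the union of the rotating bundles, and let
$$\mathcal D=\{S\subseteq G_0:\ v_i(S\setminus Y)\le v_i(A_j)\text{ for all }i\in Q,\ j\in J\}.$$
This is a nonempty down-set determined by the fixed bundles. Obtain $\varphi(S)$ by taking a largest subset of $S$ in $\mathcal D$ and deleting $Y$. Then $\varphi$, $Q$ and the sets $A_j$ satisfy the hypotheses of Lemma 3.2.

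We have $\sigma_k\setminus Y\subseteq\sigma_k\cap G_j$ and $v_i(A_j)\ge\theta_{ij}$. Hence $\Pr[\sigma_k\notin\mathcal D]\le n^2\delta$. By Markov's inequality, with probability at least $1-n^{-8}$ the fixed bundles satisfy
$$\Pr[\sigma_k\notin\mathcal D\mid\sigma_1,\dots,\sigma_r]\le n^{-\kappa}.$$

Condition on such fixed bundles, and apply Lemma 3.1 with $H=G_0$ twice.

- In part (a), take $F=\sum_k\mathrm{dist}(\sigma_k,\mathcal D)$. Moving one good raises one term by at most $1$ and lowers another by at most $1$, so $F$ is 1-Lipschitz. Its mean is $O(n\Delta)$ by Lemma 2.1.
- In part (b), take the up-set $\{S:\mathrm{dist}(S,\mathcal D)>\rho\}$. No set within distance $\rho$ of it lies in $\mathcal D$.

Except with probability $2n^{-10n}$, every twist $z$ therefore satisfies
$$\sum_k\mathrm{dist}(\sigma_k^z,\mathcal D)=O(n\Delta),\qquad\big|\{k:\mathrm{dist}(\sigma_k^z,\mathcal D)>\rho\}\big|<p/10.\tag{4}$$

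Whichever orders we choose on the sets $A_j$, the output of Lemma 3.2 satisfies
$$|\sigma^z_k\setminus B_k|\le|\sigma_k^z\setminus W_k|+|\sigma_k^z\cap Y|+2\,\mathrm{dist}(\sigma^z_k,\mathcal D)+1.$$
By (3), the first two terms sum over $k$ to at most $p(2+\kappa_1\rho)$. So together they exceed $10(2+\kappa_1\rho)$ for at most $p/10$ labels. Put $\kappa_2=23+10\kappa_1$. Then (3) and (4) imply
$$\sum_k|\sigma_k^z\setminus B_k|=O(n\Delta),\qquad|\sigma_k^z\setminus B_k|\le\kappa_2\rho\ \text{ for at least }p/2\text{ labels }k.\tag{5}$$

*Step 3: Ordering the fixed bundles.* We must order each $A_j$ before knowing who will receive it. We do so by letting the agents vote on value thresholds.

Consider the finitely many vectors $\tau=(\tau_1,\dots,\tau_n)$ in which each $\tau_i$ is a value taken by $v_i$. Let
$$\mathcal D_\tau=\{S\subseteq G:\ v_i(S)\le\tau_i\text{ for all }i\}.$$
Call $\tau$ *likely* if a $\frac1n$-random subset of $G$ lies within distance $(\kappa_2+1)\rho$ of $\mathcal D_\tau$ with probability greater than $n^{-\kappa}$. This notion does not depend on $\sigma$, and the vector $(v_i(G))_i$ is likely.

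Take the likely vectors as candidates, and let agent $i$ prefer smaller $\tau_i$. Let $L$ range over $1,2,4,\dots$ up to the first power of two above $32n$. For each $L$, take a stable committee of size at most $L$, and let $\tau^L$ be its coordinatewise minimum. Then
$$|\{i:\tau_i<\tau^L_i\}|\le32n/L\quad\text{for every likely }\tau.\tag{6}$$
We need two consequences of this choice.

First, $\mathcal D_{\tau^L}$ is cheap to reach. By Harris's inequality, with probability at least $n^{-\kappa L}$ a $\frac1n$-random set lies within distance $(\kappa_2+1)\rho$ of $\mathcal D_\tau$ for every committee member $\tau$. Performing all the corresponding deletions puts it in $\mathcal D_{\tau^L}$ at cost $O(L\rho)$. Apply the tail bound of Lemma 2.1 with $K=\kappa L\ln n$. Except with probability $n\sum_Ln^{-\kappa L}<0.01$, we get
$$\mathrm{dist}(\sigma_j,\mathcal D_{\tau^L})=O(\sqrt L\,\Delta+L\rho)\quad\text{for all }j\text{ and }L.\tag{7}$$

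Second, the rotating bundles cannot lie below $\tau^L$ for many agents. For a set $U$ of agents, let
$$\mathcal E_{L,U}=\{S\subseteq G:\ v_i(S)<\tau_i^L\text{ for all }i\in U\}.$$
If this family is nonempty, it equals $\mathcal D_\tau$ for a vector $\tau$ with $\tau_i<\tau_i^L$ on $U$. If moreover $|U|>32n/L$, then (6) shows that $\tau$ is not likely. So Lemma 3.1(b) applies, without conditioning and with $H=G$, to the down-set of all sets within distance $\kappa_2\rho$ of $\mathcal E_{L,U}$.

There are at most $2^n(\log_2n+7)$ pairs $(L,U)$. Hence, with probability at least $0.99$, all twists $z$ and all pairs with $|U|>32n/L$ satisfy
$$\big|\{k:\mathrm{dist}(\sigma_k^z,\mathcal E_{L,U})\le\kappa_2\rho\}\big|<p/10.\tag{8}$$

Now let $S_j^L$ be a largest subset of $\sigma_j$ in $\mathcal D_{\tau^L}$, and put
$$A_j^L=A_j\cap\bigcap_{L'\le L}S_j^{L'}.$$
These sets are nested. Order $A_j$ so that all of them are initial segments. Since $\sigma_j\setminus A_j\subseteq Y$, summing (7) over the powers of two up to $L$ gives
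$$|\sigma_j\setminus A_j^L|\le|\sigma_j\cap Y|+O(\sqrt L\,\Delta+L\rho).\tag{9}$$

*Step 4: The total cost.* With positive probability, (3), (4), (7) and (8) all hold, together with the conclusion of Lemma 3.1(a) for $F=\mathrm{opt}^*$. Fix such a $\sigma$ and apply Lemma 3.2.

For a given $L$, let $U$ be the set of agents who receive a set $T_j\subsetneq A_j^L$ with $j\in J$. If $i\in U$ receives $T_j$, then strict monotonicity gives, for every $k$,
$$v_i(B_k)\le v_i(T_j)<v_i(A_j^L)\le\tau_i^L.$$
Hence every $B_k$ lies in $\mathcal E_{L,U}$. By (5) and (8), we get $|U|\le32n/L$. In particular, $U$ is empty for the largest $L$.

Both $T_j$ and $A_j^L$ are initial segments of $A_j$. So each $j$ has a least $L$ with $T_j\supseteq A_j^L$, and each value of $L$ occurs for at most $64n/L$ labels $j$. By (3) and (9),
$$\sum_j|\sigma_j\setminus T_j|\le|Y|+\sum_L\frac{64n}{L}\,O(\sqrt L\,\Delta+L\rho)=O(n\Delta+n\rho\ln n)=O(n\Delta).$$

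Since $\sigma_j^z=\sigma_j$ and $T_k\supseteq B_k$, this bound, (5) and Lemma 2.2(a) give $\mathrm{opt}^*(\sigma^z)=O(n\Delta)$. Finally, by the choice of $\sigma$,
$$\mathbb E\,\mathrm{opt}^*\le\mathrm{opt}^*(\sigma^z)+\kappa n\Delta=O(n\Delta).\qquad∎$$

The theorem also bounds the worst case. For fixed $n$, the following matches Observation 2.4 up to $O(\sqrt m)$.

**Corollary 3.5.** *For $m\ge n\ge2$ and monotone valuations, every allocation $\pi$ satisfies $\mathrm{opt}(\pi)\le(1-1/n)m+O(\sqrt{mn\log n})$.*

*Proof.* Take expectations in $\mathrm{opt}(\pi)\le d(\pi,\sigma)+\mathrm{opt}(\sigma)$ for uniformly random $\sigma$. ∎

### 3.4 Binary valuations

Next, we show that Theorem 3.4 is tight even for binary additive valuations.

**Theorem 3.6.** *There is an absolute constant $C$ such that the following holds for $n\ge2$ and $m\ge Cn$. For every distribution of $\sigma$, some binary additive valuations satisfy*
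$$\mathbb E\,\mathrm{opt}(\sigma)=\Omega\big(\min\{m,\sqrt{mn\log n}\}\big).$$
*For the uniform distribution, this holds for all $m\ge n\ge2$.*

*Proof.* Choose the valuations at random. With probability $1/2$, all values are $1$. Otherwise, all values are independent fair bits. By averaging, it suffices to prove the bound for each fixed $\sigma$, in expectation over the valuations.

Let $h=\lfloor n/2\rfloor$, and sort the agents by bundle size. Let $I$ consist of the first $h$ agents and $I'$ of the last $h$. Let $N$ be the largest bundle size in $I$.

Suppose $N<s/2$. When all values are $1$, EF1 requires every agent to hold at least $\lfloor s\rfloor$ goods. So at least $h(\lfloor s\rfloor-s/2)=\Omega(m)$ goods move.

Suppose $N\ge s/2$, and consider the fair bits. By Stirling's formula, there is an absolute $c>0$ such that
$$\Pr[\mathrm{Bin}(N,1/2)\ge N/2+t]\ge c\,e^{-t^2/(cN)}\qquad(0\le t\le N/8).$$
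Take $t=\min\{N/8,\sqrt{cN\ln n}\}$. The probability is then at least $c/n$. Also $t=\Omega(\min\{s,\Delta\})$, and $t\ge2$ if $C$ is large.

Process $\lceil h/2\rceil$ agents $i\in I$ in turn. If possible, match $i$ to an unmatched $i'\in I'$ with
$$v_i(\sigma_i)\le N/2\qquad\text{and}\qquad v_i(\sigma_{i'})\ge N/2+t.$$
At least $h/2\ge n/6$ partners are always available, and the relevant values are independent. So each attempt succeeds with probability at least $(1-e^{-c/6})/2$. The expected number of matched pairs is thus $\Omega(n)$.

An EF1 allocation $\pi$ has $v_i(\pi_{i'})-v_i(\pi_i)\le1$. Each matched pair therefore satisfies $|\sigma_i\triangle\pi_i|+|\sigma_{i'}\triangle\pi_{i'}|\ge t-1$. The pairs are disjoint, and $\sum_\ell|\sigma_\ell\triangle\pi_\ell|=2d(\sigma,\pi)$. Hence $\mathbb E\,\mathrm{opt}=\Omega(nt)$, as required.

Finally, let $\sigma$ be uniform and $n\le m<Cn$. When all values are $1$, every agent with an empty bundle must receive a good. The expected number of such agents is $n(1-1/n)^m\ge4^{-C}n=\Omega(m)$. ∎

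## 4 A Parameterized Algorithm

The proof of Theorem 3.4 does not give an efficient algorithm. We now give a simpler argument that does, with a worse dependence on $n$.

We use the following result of Etesami, Mahloujifar and Mahmoody [10, Thm 1.1]. Consider a samplable product distribution on $m$ coordinates, and a set of probability at least $\alpha$ given by a membership oracle. Their algorithm runs in time $\mathrm{poly}(m/(\alpha\varepsilon))$. With probability at least $1-\varepsilon$, it moves a random point into the set by changing $O(\sqrt{m\ln(1/(\alpha\varepsilon))})$ coordinates.

**Theorem 4.1.** *Let the valuations be monotone and given by value oracles, and let $0<\gamma<1/2$. There is a randomized algorithm with running time $\mathrm{poly}(m,n!,1/\gamma)$ that, given a uniformly random $\sigma$, returns with probability at least $1-\gamma$ an EF1 allocation at distance $O(n^2\sqrt{m\log(n/\gamma)})$ from $\sigma$. If distance is measured up to relabeling, time $\mathrm{poly}(m,n,1/\gamma)$ suffices.*

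*Proof.* Let $\varepsilon=\gamma/8$ and $N=\lceil n^2/\varepsilon\rceil$.

*Trimming.* Draw $N$ independent $\frac1n$-random subsets of $G$. Let $\theta_i$ be agent $i$'s least value for any of them. By exchangeability, $v_i(\sigma_j)\ge\theta_i$ for all $i,j$, except with probability $n^2/(N+1)\le\varepsilon$.

A sample falls strictly below the $\alpha$-quantile of its distribution with probability at most $\alpha$. So, except with probability $\varepsilon$, each down-set $\mathcal D_i=\{S:v_i(S)\le\theta_i\}$ has probability at least $\varepsilon/(nN)$.

For every pair $i,j$, use [10] with failure probability $\varepsilon/n^2$ to find a member of $\mathcal D_i$ near $\sigma_j$. Let $B_j$ be the intersection of $\sigma_j$ with the $n$ sets found for it. With probability at least $1-3\varepsilon$,
$$v_i(B_j)\le v_i(\sigma_\ell)\ \text{ for all }i,j,\ell,\qquad\sum_j|\sigma_j\setminus B_j|\le x,\tag{10}$$
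where $x=O(n^2\sqrt{m\log(n/\gamma)})$.

*Rebuilding.* Run envy-cycle elimination from $n$ empty bundles, which keep their labels when they change hands. Whenever the selected unenvied bundle has label $\ell$, add the next good of $\sigma_\ell$, taking the goods of $B_\ell$ first. Stop when all goods are placed or the selected bundle already equals $\sigma_\ell$.

In the latter case, the owner $i$ of any bundle $j$ values it at least at $v_i(\sigma_\ell)$. By (10), this is at least $v_i(B_j)$. Strict monotonicity then implies that bundle $j$ contains $B_j$.

Allocate the remaining goods by ordinary envy-cycle elimination. The result is always EF1. Under (10), it is within distance $x$ of a relabeling of $\sigma$. This procedure takes time $\mathrm{poly}(m,n,1/\gamma)$, which proves the last claim of the theorem.

*Removing the relabeling.* Draw the random coins of the procedure once and fix them. By Markov's inequality, except with probability $6\varepsilon$, the procedure with these coins succeeds on at least half of all inputs.

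Let $\mathcal S$ be the set of allocations $\pi$ such that, on some relabeling of $\pi$, the procedure returns an allocation within distance $x$ of $\pi$ itself. Every successful input has a relabeling in $\mathcal S$. So $\mathcal S$ has probability at least $1/(2\cdot n!)$. Membership in $\mathcal S$ can be tested with $n!$ runs of the procedure.

Use [10], with failure probability $\varepsilon$, to move $\sigma$ to some $\pi\in\mathcal S$. This changes $O(\sqrt{m\log(n!/\gamma)})$ labels, which is within the claimed bound. Return the EF1 allocation that witnesses $\pi\in\mathcal S$. The total failure probability is at most $7\varepsilon<\gamma$. ∎

## 5 Conclusion

For all $m\ge n\ge2$ and worst-case monotone valuations, the expected distance from a uniformly random allocation to EF1 is $\Theta(\min\{m,\sqrt{mn\log n}\})$. When there are many more than $n\log n$ goods, a planner can therefore allocate by lot, learn the preferences later, and reach exact EF1 while leaving almost every good in place.

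The main open question is algorithmic. Theorem 4.1 loses a factor $n^{3/2}$ in the number of reallocations, and its running time depends on $n!$. We do not know whether the optimal bound can be attained in time polynomial in both $n$ and $m$, even for additive valuations. It would also be interesting to determine the typical distance for mixtures of goods and chores, and for agents with unequal entitlements.
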